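# Information-Theoretic Privacy with Independent Curators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset is divided equally among $r$ curators who share no randomness, and each releases a distorted version of its own part. Leakage is measured by mutual information, and the distribution of the combined distortion is constrained. We consider finite-alphabet i.i.d. sources for which zero distortion is attainable, in the limit of long parts. When the distortion may exceed $D$ with probability at most $\epsilon\le1/3$, we determine the entire region of achievable leakages. It is attained when each curator either withholds its part or releases it at one fixed distortion level. This description can fail for any $\epsilon\in(1/e,1)$. The converse rests on a new quantile inequality for sums of independent variables with arbitrary bounded laws. For identical curators and $\epsilon\le9/25$, an inequality of Chi, Sun and Wang gives the leakage $(1-\epsilon)^{1/r}L(D)$, where $L$ is the single letter leakage function. Where $L$ has positive curvature, we also find how the advantage over memoryless mechanisms decays. It is of order $1/r$ for complementary CDF bounds that leave $1$ by a jump, and asymptotic to an explicit multiple of $(\log r)/r$ for those that leave $1$ like a power. For smooth distortion costs with positive slope, it is zero for all large $r$.

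## I. Introduction

Consider a dataset of i.i.d. rows $(X_i,Y_i)$, with $X_i$ public and $Y_i$ private. A privacy mechanism outputs a sequence that approximates the public entries and reveals little about the private ones. Under an average distortion constraint $D$, the least leakage per row is a single letter quantity $L(D)$, and the rows can be processed separately.

Kalantari, Kosut and Sankar [1] showed that separate processing can be suboptimal when the distribution of the distortion is constrained. For instance, if the distortion may exceed $D$ with probability $\epsilon$, memoryless mechanisms leak $L(D)$ and general mechanisms leak $(1-\epsilon)L(D)$. Their optimal mechanisms draw one random distortion level and apply it to every row.

This presumes that a single party controls the release. We ask how much of the gain survives when the data are held by $r$ parties, such as hospitals contributing to one study, who agree on a protocol but then act independently. The case $r=1$ is the general mechanism of [1], and memoryless mechanisms are available for every $r$.

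### A. Contributions

- For a tail probability constraint with $\epsilon\le1/3$, we characterize the achievable vectors of leakages for every $r$. No curator needs to compensate for another that withholds its data. The constant $1/3$ cannot be replaced by anything above $1/e\approx0.368$.
- For curators that use the same mechanism, we obtain a closed form for $\epsilon\le9/25$. No larger range works for all sources and all $r$.
- Under a curvature assumption on $L$, we determine the decay in $r$ of the gain over memoryless mechanisms, for two classes of complementary CDF bounds and for smooth costs with positive slope.
- We prove the following inequality. If a sum of bounded independent variables is at most $s$ with probability $p\ge2/3$, then its conditional mean is at most $s$ on some, possibly randomized, product event of probability $p$.

### B. Related Work

The single letter tradeoff goes back to [2], [3]. The factor $1-\epsilon$ appears in [4] for $X=Y$ and in [5] for privacy. General costs and CDF bounds are treated in [1]. Our reduction in Lemma 1 is essentially the result of [1] applied to each curator.

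The problem left after that reduction belongs to a family studied by Samuels [6] and Feige [7], in which the tail of an independent nonnegative sum is bounded using the means. Feige's conjecture at unit deviation was proved in [8], [9], using [10]. Ling [11] proved Samuels' conjecture, and Han and Nie [12] refined it. The i.i.d. version, conjectured in [13] and tied to the Erdős matching conjecture, was proved by Chi, Sun and Wang [14].

Our result for identical curators follows directly from [14] and Jensen's inequality. For non-identical curators, the same use of Jensen's inequality bounds the total leakage only by the centralized value $(1-\epsilon)L(D)$, because a bound on means allows one variable to carry the whole sum. We therefore prove an inequality that handles a separate convex constraint on each variable. Its proof uses the deletion argument of [11], [12], which we reproduce as Lemma 3. To our knowledge, Lemmas 2 and 4 are new.

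Section II defines the problem and Section III states the results. Section IV gives examples, and Section V contains the proofs.

### C. Notation

Logarithms are natural, $H_b$ is the binary entropy, and $x^+=\max\{x,0\}$. We write $\mathbb E[Z;F]=\mathbb E[Z\mathbf 1_F]$ and $\bar A=\frac1r\sum_{j=1}^rA_j$.

## II. Problem Definition and Preliminaries

The rows are i.i.d. with law $P_{X,Y}$, and all alphabets are finite. The distortion measure $d$ takes values in $[0,1]$ and is averaged along sequences. We assume that each $x$ has some $\hat x$ with $d(x,\hat x)=0$. The function
$$L(D)=\min_{P_{\hat X|X,Y}:\ \mathbb E[d(X,\hat X)]\le D}I(Y;\hat X)$$
is then convex, non-increasing and continuous on $[0,1]$, with $L(1)=0$.

**Definition 1 (Independent Curators).** A dataset of $rn$ rows is split into $r$ blocks of length $n$. Curator $j$ applies an arbitrary mechanism $P^{(j)}_{\hat X^n|X^n,Y^n}$ to block $j$, independently of the other curators. Its leakage $\ell_j$ is $\frac1nI(Y^n;\hat X^n)$ evaluated on that block.

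If $A_j$ is the distortion of block $j$, then the whole release has distortion $\bar A$. By independence, its leakage per row is $\frac1r\sum_j\ell_j$. A constraint $\mathsf C$ has one of the following forms.

- A *cost constraint* $(t,f)$ requires $\mathbb E[f(\bar A)]\le t$, where $f$ is non-decreasing and $t\ge f(0)$.
- A *complementary CDF bound* $g$ requires $\mathbb P[\bar A>D]\le g(D)$ for all $D$, where $g:[0,1]\to(0,1]$ is non-increasing and right-continuous.
- A *tail probability constraint* $(D,\epsilon)$, with $0<\epsilon<1$, is the special case $\mathbb P[\bar A>D]\le\epsilon$.

**Definition 2 (Asymptotic Leakage).** The region $\mathcal R_r(\mathsf C)$ consists of the vectors $\ell\in\mathbb R^r$ for which some sequence of feasible mechanisms has $\limsup_n\ell_j(n)\le\ell_j$ for every $j$. The limit as $n\to\infty$ of the least feasible value of $\frac1r\sum_j\ell_j(n)$ is $L^{(r)}(\mathsf C)$. When all curators must use the same mechanism, this limit is $L^{(r)}_{\rm id}(\mathsf C)$.

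Both limits exist by Lemma 1 below.

**Definition 3 (Curvature).** We say that $L$ is *curved* at $D\in(0,1)$ if it has a derivative $-\lambda$ there and, for some $u>0$,
$$L(a)\ge L(D)-\lambda(a-D)+u(a-D)^2,\qquad 0\le a\le1.\tag{1}$$

By convexity, this holds whenever $L''(D)$ exists and is positive. Taking $a=1$ shows that it implies $\lambda>0$, and hence $L(D)>0$.

## III. Main Results

### A. Tail Probability Constraint

**Theorem 1.** Let $\epsilon\le1/3$. For every $r$ and $D\in[0,1]$, a vector $\ell$ belongs to $\mathcal R_r(D,\epsilon)$ if and only if there are $a_j\in[0,1]$ and $p_j\in(0,1]$ such that
$$\sum_{j=1}^ra_j\le rD,\qquad\prod_{j=1}^rp_j=1-\epsilon,\qquad\ell_j\ge p_jL(a_j)\ \text{ for all }j.\tag{2}$$
In particular, $L^{(r)}(D,\epsilon)$ is the minimum of $\frac1r\sum_jp_jL(a_j)$ under the first two conditions.

For every $\epsilon\in(1/e,1)$, there are a source, an $r$ and a $D$ for which $\mathcal R_r(D,\epsilon)$ is strictly larger than the set described by (2).

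*Proof sketch:* Curator $j$ releases its block at distortion $a_j$ with probability $p_j$. Otherwise it *withholds* the block, by outputting a constant sequence. Lemma 2 converts any feasible collection of mechanisms into one of this form without increasing any curator's asymptotic leakage. See Section V-C.

**Theorem 2.** For all $r$, $D$ and $\epsilon$,
$$\min\left\{(1-\epsilon)^{1/r},\ r(1-\epsilon^{1/r})\right\}L(D)\ \le\ L^{(r)}_{\rm id}(D,\epsilon)\ \le\ (1-\epsilon)^{1/r}L(D).\tag{3}$$
If $\epsilon\le9/25$, then
$$L^{(r)}_{\rm id}(D,\epsilon)=(1-\epsilon)^{1/r}L(D).\tag{4}$$
For every $\epsilon\in(9/25,1)$, formula (4) fails at $r=2$ for some source and some $D$.

*Remark 1.* Formula (4) interpolates between the two values in [1]. For small $\epsilon$, splitting the data between two identical curators already loses about half of the gain. One shared biased coin would restore all of it.

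### B. Complementary CDF Bound

For $g$ not identically $1$, let $D_g=\inf\{D:g(D)<1\}$. Memoryless mechanisms leak $L(D_g)$ [1, Theorem 3].

Suppose $L$ is curved at $D_g$, with slope $-\lambda$. Let $c^*$ be the smallest $c>0$ such that
$$L(D_g)-L(a)\le c\left(1-e^{-\lambda(a-D_g)/c}\right),\qquad0\le a\le1.\tag{5}$$
By (1), every large $c$ satisfies (5). Taking $a=1$ gives $c^*>L(D_g)$.

**Theorem 3.** Suppose $L$ is curved at $D_g$. Let $\Gamma_r$ denote either $L(D_g)-L^{(r)}(g)$ or $L(D_g)-L^{(r)}_{\rm id}(g)$.

1. If $g(D_g)<1$, then for every $r$,
$$\frac{g(1)L(D_g)}r\le\Gamma_r\le\frac{c^*}r\log\frac1{1-g(D_g)}.$$
2. If $1-g(D_g+x)=x^{\alpha+o(1)}$ as $x\downarrow0$, for some $\alpha\in(0,\infty)$, then
$$\lim_{r\to\infty}\frac r{\log r}\,\Gamma_r=\alpha c^*.$$

*Proof sketch:* Condition (5) turns a saving in leakage into a Chernoff bound on the probability of low distortion. In the second case, this bound is matched by letting about $\log r$ curators, up to a constant factor, move to a second distortion level. See Section V-E.

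*Remark 2.* For one curator, the leakage is an integral involving all of $g$ [1, Theorem 4]. In the second case above, the leading term of the gain depends on $g$ only through $D_g$ and $\alpha$.

### C. Distortion Cost Constraint

**Theorem 4.** Let $L$ be curved at $D$, with constants $\lambda,u$, and let $t=f(D)$. Suppose that for some $\sigma>0$ and $v\ge0$, the function $f(a)-\sigma a$ is non-decreasing and $f(a)+va^2$ is convex. Then
$$L^{(r)}(t,f)=L^{(r)}_{\rm id}(t,f)=L(D)\qquad\text{for all }r\ge\frac{\lambda v}{u\sigma}.$$

*Remark 3.* The assumptions on $f$ hold whenever $f\in C^2[0,1]$ and $f'>0$. Thus the gain from the convex envelope in [1, Theorem 2] disappears at a finite number of curators.

### D. Auxiliary Results

Call independent $[0,1]$-valued variables $A_1,\dots,A_r$ *admissible* if $\bar A$ satisfies $\mathsf C$.

**Lemma 1.** The region $\mathcal R_r(\mathsf C)$ is the closure of the set of vectors with $\ell_j\ge\mathbb E[L(A_j)]$ for all $j$, for some admissible $A_1,\dots,A_r$. Moreover,
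$$L^{(r)}(\mathsf C)=\inf\frac1r\sum_j\mathbb E[L(A_j)],$$
where the infimum is over admissible variables. Restricting them to be i.i.d. gives $L^{(r)}_{\rm id}(\mathsf C)$.

For a bounded variable $A_j$ with quantile function $Q_j$, define
$$m_j(z)=\frac1z\int_0^zQ_j(w)\,dw,\qquad0<z\le1.$$
This is the mean of the lowest $z$-fraction of the law of $A_j$.

**Lemma 2 (Quantile Inequality).** Let $A_1,\dots,A_r$ be independent bounded real variables. If $\mathbb P[\sum_jA_j\le s]\ge p\ge2/3$, then there are $p_j\in(0,1]$ with
$$\prod_jp_j=p\qquad\text{and}\qquad\sum_jm_j(p_j)\le s.$$

*Remark 4.* Lemma 2 gives a bounded counterpart of Samuels' inequality. Let $Z_j\in[0,b_j]$ be independent with means $\mu_j>0$, and let $\sum_j\mu_j\le s\le\sum_jb_j$. Applying the lemma to $-Z_j$ yields
$$\mathbb P\Big[\sum_jZ_j\ge s\Big]\le\max\Bigg\{\frac23,\ \max_{\substack{\mu_j\le z_j\le b_j\\ \sum_jz_j=s}}\ \prod_j\frac{\mu_j}{z_j}\Bigg\}.$$
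Whenever the inner maximum is at least $2/3$, equality is attained by variables $Z_j\in\{0,z_j\}$.

## IV. Illustration of Results

Both examples use the following fact. If $p_j\in(0,1]$ and $\prod_jp_j=1-\epsilon$, then
$$\sum_j\frac1{p_j}\le r+\frac\epsilon{1-\epsilon},\tag{6}$$
with equality when only one $p_j$ is below $1$. This follows from $1+\sum_j(1/p_j-1)\le\prod_j1/p_j$.

### A. Doubly Symmetric Binary Source

**Example 1.** Let $X,Y$ be uniform bits with $\mathbb P[X\ne Y]=q<1/2$, under Hamming distortion. By [1, Lemma 2], $L(D)=\log2-H_b(q+D)$ for $D\le D_0=1/2-q$. So $L$ is curved on $(0,D_0)$, and $L(D_0-x)\sim2x^2$ as $x\downarrow0$.

Fix $r$ and $\epsilon\le1/3$, and let $D=D_0-x$. In Theorem 1 we may take $a_j=D_0-x_j$, with $x_j\ge0$ and $\sum_jx_j=rx$. By Cauchy–Schwarz, the least value of $\sum_jp_jx_j^2$ is $(rx)^2/\sum_jp_j^{-1}$. With (6), this gives
$$\lim_{D\uparrow D_0}\frac{L^{(r)}(D,\epsilon)}{L(D)}=\frac r{r+\epsilon/(1-\epsilon)}.$$
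For $r\ge2$ this is strictly below $(1-\epsilon)^{1/r}$. Although the curators have identically distributed data, it is better here to designate one of them to do all the withholding.

### B. Large Tail Probabilities

**Example 2.** Let $X=Y$ be Bernoulli$(\theta)$ with $0<\theta<1/2$, under Hamming distortion. Then $L(a)=H_b(\theta)-H_b(a)$ for $a\le\theta$. With $\lambda_0=\log\frac{1-\theta}\theta$, we have $L(a)\ge\lambda_0(\theta-a)$ for all $a$, and $L(\theta-x)\sim\lambda_0x$.

Let $D=\theta-x$, with $x$ small. Each curator *volunteers* with probability $1-\epsilon^{1/r}$ and then uses the level $\theta-rx$. Otherwise it uses the level $\theta$, which has zero leakage. One volunteer is enough to ensure $\bar A\le D$, so these levels are admissible for $(D,\epsilon)$. As $x\downarrow0$, every curator leaks
$$r(1-\epsilon^{1/r})\,\lambda_0x\,(1+o(1)).\tag{7}$$

On the other hand, (2) implies $\sum_j\ell_j/p_j\ge\lambda_0rx$. By (6),
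$$\max_j\ell_j\ge\frac r{r+\epsilon/(1-\epsilon)}\,\lambda_0x.\tag{8}$$
As $r\to\infty$, the coefficients of $\lambda_0x$ in (7) and (8) tend to $\log(1/\epsilon)$ and $1$. Hence, if $\epsilon>1/e$, then for large $r$ and small $x$ volunteering achieves a vector outside (2).

For $r=2$, the coefficient in (7) is $2(1-\sqrt\epsilon)$. This is smaller than $\sqrt{1-\epsilon}$ exactly when $\epsilon>9/25$.

## V. Proofs

We begin with two facts about independent sums. The first is a case of [11, Claim 3.2]; see also [12]. We include their argument for completeness.

**Lemma 3 ([11], [12]).** Let $T$ be a finite sum of independent mean-zero variables, each at least $-1$ and taking at most two values. Let $y\ge0$ with $\mathbb P[T<y]>0$, and put $K=\mathbb E[y-T\mid T<y]$. If $K>1$, then
$$\mathbb P[T<y]\ge(1-1/K)^{K-y}.$$

*Proof.* Discard the constant summands. Write the others as $w_iB_i-\mu_i$, where $w_i>0$, $B_i$ is a nondegenerate Bernoulli variable, and $\mu_i=w_i\mathbb E[B_i]\le1$. For a set $J$ of indices, define
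$$Z_J=y+\sum_{\text{all }i}\mu_i-\sum_{i\in J}w_iB_i,\qquad P_J=\mathbb P[Z_J>0],\qquad K_J=\mathbb E[Z_J\mid Z_J>0].$$

If $J\ne\emptyset$, then
$$0\le\operatorname{Var}(Z_J\mid Z_J>0)=\sum_{i\in J}w_i\operatorname{Cov}(Z_J,1-B_i\mid Z_J>0).$$
Choose an $i$ whose covariance is nonnegative, and put $J'=J\setminus\{i\}$. Then
$$K_{J'}=\mathbb E[Z_J\mid Z_J>0,\ B_i=0]\ge K_J.$$

Taking expectations in $Z_J^+\ge(Z_{J'}-w_iB_i)\mathbf 1\{Z_{J'}>0\}$ gives $P_JK_J\ge P_{J'}(K_{J'}-\mu_i)$. That is,
$$P_J\ge P_{J'}\left(1-\frac\Delta{K_J}\right),\qquad\text{where }\Delta=\mu_i+K_J-K_{J'}\le1.$$
Since $P_J\le P_{J'}$, we also have $\Delta\ge0$.

Start from the full index set and repeat this deletion until $J=\emptyset$, where $P_J=1$. Throughout, $K_J\ge K$, so each factor is at least $1-\Delta/K\ge(1-1/K)^\Delta$. The values of $\Delta$ telescope to $K-y$. ∎

**Lemma 4.** Let $V_1,\dots,V_k$ be independent mean-zero variables with $V_j\ge-1$, and let $T=\sum_jV_j$. For every $i$,
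$$\mathbb P[T-V_i\ge1]\le2\,\mathbb P[T<0].$$

Two independent uniform signs give equality.

*Proof.* Each mean-zero law on $[-1,\infty)$ is a mixture of such laws with at most two values (see, e.g., [11, Proposition 2.3]). Both sides are linear in each law, so we may assume that each $V_j$ takes at most two values.

Put $U=T-V_i$ and
$$P=\mathbb P[T<0],\qquad P'=\mathbb P[U<1]>0,\qquad M=\mathbb E[T^+]=\mathbb E[-T;T<0].$$
We must show that $2P+P'\ge1$. By conditional Jensen,
$$1-P'\le\mathbb E[U;U\ge1]\le\mathbb E[U^+]\le M.\tag{9}$$
If $P=0$, then $M=0$ and we are done. So let $P>0$.

The function $h(K)=(1-1/K)^K$ increases on $(1,\infty)$. We claim that
$$P\ge\min\{M/K,\ h(K)\}\qquad\text{for every }K>1.\tag{10}$$
This is clear if $M/P\le K$. Otherwise, Lemma 3 with $y=0$ gives $P\ge h(M/P)\ge h(K)$.

If $P'\ge1/2$, then (10) with $K=2$ and (9) give $2P\ge\min\{M,1/2\}\ge1-P'$.

Now let $P'<1/2$, and take $K=\mathbb E[1-U\mid U<1]$. Since $\mathbb E[U]=0$,
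$$(K-1)P'=\mathbb E[U;U\ge1]\ge1-P',$$
so $K\ge1/P'>2$. Lemma 3, applied to $U$ with $y=1$, gives $P'\ge(1-1/K)^{K-1}$. By (9),
$$M\ge(K-1)P'\ge Kh(K),$$
and so (10) gives $P\ge h(K)$. Therefore
$$2P+P'\ge\left(3-\frac2K\right)\left(1-\frac1K\right)^{K-1}.$$

The right side equals $1$ at $K=2$. With $x=1/K\le1/2$, its logarithmic derivative in $K$ is
$$\frac{2x^2}{3-2x}+x+\log(1-x)\ \ge\ \frac{2x^2}{3-2x}-\frac{x^2}{2(1-x)}\ \ge\ 0.$$
Hence $2P+P'\ge1$. ∎

### A. Proof of Lemma 1

We show that there is a sequence $\eta_n\to0$, depending only on the source and $d$, with two properties.

(a) A mechanism on one block, with distortion $A$, has leakage at least $\mathbb E[L(A)]-\eta_n$.

(b) For every $[0,1]$-valued $A$, some mechanism on one block has distortion stochastically at most $A$ and leakage at most $\mathbb E[L(A)]+\eta_n$.

These imply the lemma, because the block distortions are independent and each constraint is preserved when they are stochastically decreased.

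**Converse.** Let $\Pi$ be the joint type of $(X^n,Y^n,\hat X^n)$, which takes polynomially many values. Given $\Pi$ and $\hat X^n$, the sequence $Y^n$ lies in a set of size at most $e^{nH_\Pi(Y|\hat X)}$. Thus
$$\frac1nI(Y^n;\hat X^n)\ge H(Y)-\mathbb E[H_\Pi(Y|\hat X)]-O\!\left(\frac{\log n}n\right).$$

The function $\pi\mapsto H(Y)-H_\pi(Y|\hat X)-L(\mathbb E_\pi[d])$ is continuous, and it is nonnegative when $\pi_{X,Y}=P_{X,Y}$. By compactness, it is at least $-\omega(\|\pi_{X,Y}-P_{X,Y}\|_1)$ for a bounded function $\omega$ that tends to $0$ at $0$. The law of $\Pi_{X,Y}$ does not depend on the mechanism, and it concentrates at $P_{X,Y}$. Since $A=\mathbb E_\Pi[d]$, this proves (a).

**Achievability.** Let $k=\lceil n^{1/3}\rceil$. Draw $A$ independently of the data and put $A'=\lfloor kA\rfloor/k$. Apply an optimal single letter mechanism for the level $(A'-1/k)^+$ to each row, obtaining $\tilde X^n$. Let $F$ be the event that its distortion exceeds $A'$. By Hoeffding's inequality, $\mathbb P[F]\le e^{-2n/k^2}$.

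Release a zero-distortion sequence on $F$, and release $\tilde X^n$ otherwise. The distortion is then at most $A$. Revealing $(A',\tilde X^n,\mathbf 1_F)$ in addition can only increase the leakage, so
$$I(Y^n;\hat X^n)\le n\,\mathbb E\big[L((A'-1/k)^+)\big]+\log2+n\,\mathbb P[F]\log|\mathcal Y|.$$
Uniform continuity of $L$ gives (b). ∎

### B. Proof of Lemma 2

Choose $(p_j)$ to minimize $\sum_jm_j(p_j)$ on the compact set where $p\le p_j\le1$ and $\prod_jp_j=p$. Write $m_j=m_j(p_j)$. Suppose, for a contradiction, that
$$\delta=\sum_jm_j-s>0.$$

**A common gap.** The right and left derivatives of $m_j(z)$ with respect to $\log z$ are $Q_j(z+)-m_j(z)$ and $Q_j(z-)-m_j(z)$. Put
$$\gamma=\max_j\big(Q_j(p_j-)-m_j\big)\ge0.$$
We claim that
$$Q_i(p_i+)-m_i\ge\gamma\qquad\text{whenever }p_i<1.\tag{11}$$
If the maximum defining $\gamma$ is attained at $i$, this follows from monotonicity of $Q_i$. If it is attained at $j\ne i$, replace $(p_i,p_j)$ by $(p_ie^\tau,p_je^{-\tau})$ for small $\tau>0$. The objective changes by $\tau(Q_i(p_i+)-m_i-\gamma)+o(\tau)$, so minimality gives (11).

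**Splitting the variables.** Generate the $A_j$ as follows. Each index $j$ independently joins a random set $B$ with probability $1-p_j$, so that $\mathbb P[B=\emptyset]=p$. Independently of $B$, let
$$V_j=m_j-Q_j(W_j),$$
where the $W_j$ are independent and uniform on $(0,p_j)$. For $j\notin B$, set $A_j=m_j-V_j$. For $j\in B$, let $A_j$ be the value of $Q_j$ at an independent uniform point of $(p_j,1)$.

The $A_j$ have the required joint law. The $V_j$ have mean zero and satisfy $V_j\ge-\gamma$. By (11),
$$m_j-A_j\le-\gamma\le V_j\qquad\text{for }j\in B.$$

Let $T=\sum_jV_j$. The event $\sum_jA_j\le s$ is the event $\sum_j(m_j-A_j)\ge\delta$. It therefore implies
$$T\ge\delta\quad\text{if }B=\emptyset,\qquad\qquad T-V_i\ge\gamma+\delta\quad\text{if }i\in B.\tag{12}$$
If $\gamma=0$, then every $V_j$ vanishes and the event is impossible. So $\gamma>0$.

**Comparing the two cases.** Let $\rho=\mathbb P[T<\delta]$, which is positive because $\mathbb E[T]=0$. Introduce one more independent mean-zero variable $V_0$, with values $-\min\{\delta,\gamma\}$ and $r\gamma$. Let $\kappa<1$ be the probability of its negative value.

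Apply Lemma 4 to $V_0/\gamma,\dots,V_r/\gamma$. Since $T\ge-r\gamma$, for every $i\ge1$ we get
$$\mathbb P[T-V_i\ge\gamma+\delta]\le\mathbb P[T+V_0-V_i\ge\gamma]\le2\,\mathbb P[T+V_0<0]\le2\kappa\rho.$$
Conditioning on $B$ and using (12),
$$\mathbb P\Big[\sum_jA_j\le s\Big]\le p(1-\rho)+2(1-p)\kappa\rho<p,$$
because $2(1-p)\le p$ and $\kappa<1$. This contradicts the hypothesis. ∎

### C. Proof of Theorem 1

**Achievability.** Given (2), let $A_j=a_j$ with probability $p_j$ and $A_j=1$ otherwise, independently. Then $\mathbb P[\bar A\le D]\ge\prod_jp_j=1-\epsilon$ and $\mathbb E[L(A_j)]=p_jL(a_j)$. Apply Lemma 1.

**Converse.** Let $A_1,\dots,A_r$ be admissible. Lemma 2, with $s=rD$ and $p=1-\epsilon$, gives numbers $p_j$ and $a_j=m_j(p_j)$ that satisfy the first two conditions in (2). Since $L$ is nonnegative and convex,
$$\mathbb E[L(A_j)]\ge\int_0^{p_j}L(Q_j(w))\,dw\ge p_jL(a_j).$$
The set described by (2) is closed, because its parameters range over a compact set. By Lemma 1, it contains $\mathcal R_r(D,\epsilon)$.

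Example 2 proves the assertion for $\epsilon>1/e$. ∎

### D. Proof of Theorem 2

We use the following theorem of Chi, Sun and Wang [14]. If $Z_1,\dots,Z_r$ are i.i.d. and nonnegative, with mean $x\le1/r$, then
$$\mathbb P\Big[\sum_jZ_j\ge1\Big]\le\max\{(rx)^r,\ 1-(1-x)^r\}.\tag{13}$$

The upper bound in (3) follows from the construction in Section V-C, with $a_j=D$ and $p_j=(1-\epsilon)^{1/r}$.

For the lower bound, assume $L(D)>0$ and let the $A_j$ be admissible and i.i.d. Put $Z_j=L(A_j)/(rL(D))$ and $x=\mathbb E[Z_j]$, so that the leakage is $rxL(D)$. By convexity and monotonicity of $L$, the event $\bar A\le D$ implies $\sum_jZ_j\ge1$. If $x>1/r$, there is nothing to prove. Otherwise, (13) gives $rx\ge(1-\epsilon)^{1/r}$ or $x\ge1-\epsilon^{1/r}$. This proves (3).

For (4), we need $r(1-\epsilon^{1/r})\ge(1-\epsilon)^{1/r}$. The ratio of the two sides is $\phi(1/r)$, where
$$\phi(z)=\int_0^{\log(1/\epsilon)}\left(\frac{e^{-y}}{1-\epsilon}\right)^z dy.$$
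The function $\phi$ is convex and $\phi(1)=1$. For $\epsilon\le9/25$, we have $\phi(1/2)=2(1-\sqrt\epsilon)/\sqrt{1-\epsilon}\ge1$. Convexity then gives $\phi\ge1$ on $(0,1/2]$, which proves (4).

Example 2 shows the failure for $\epsilon>9/25$. ∎

### E. Proof of Theorem 3

Write $D=D_g$.

**Converse.** For admissible variables, put $G_j=L(D)-\mathbb E[L(A_j)]$. By (5),
$$\mathbb E\big[e^{-\lambda(A_j-D)/c^*}\big]\le1-G_j/c^*\le e^{-G_j/c^*}.$$
For $0\le x\le1-D$, Chernoff's bound gives
$$1-g(D+x)\le\mathbb P[\bar A\le D+x]\le\exp\Bigg(\frac{\lambda rx-\sum_jG_j}{c^*}\Bigg).$$
By Lemma 1,
$$\Gamma_r\le\lambda x+\frac{c^*}r\log\frac1{1-g(D+x)}.$$
Take $x=0$ for part 1 and $x=1/r$ for part 2.

**Achievability in part 1.** Let each $A_j$ equal $D$ with probability $(1-g(1))^{1/r}$, and $1$ otherwise. These variables are admissible, since $\mathbb P[\bar A>D]\le g(1)$. The lower bound follows from $1-(1-g(1))^{1/r}\ge g(1)/r$.

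**Achievability in part 2.** Fix $0<c<c^*$ and $0<\alpha'<\alpha$. Since (5) fails for $c$, there is an $a\ne D$ with
$$L(D)-L(a)>c(1-z),\qquad\text{where }z=e^{-\lambda(a-D)/c}\ne1.$$
Define
$$\beta=\frac{\alpha'}{z\log z-z+1}>0,\qquad k=\lfloor z\beta\log r\rfloor,\qquad D'=D-\frac{k(a-D)}{r-k}.$$
For large $r$, let each $A_j$ independently equal $a$ with probability $\beta(\log r)/r$, and $D'$ otherwise.

If $N$ curators choose $a$, then $\bar A-D=(N-k)(a-D')/r$. Stirling's formula gives
$$\mathbb P[\bar A\le D]\ge\mathbb P[N=k]=r^{-\beta(z\log z-z+1)+o(1)}=r^{-\alpha'+o(1)}.$$

Let $x_r=(\log r)^2/r$. For large $r$, the constraint holds at every threshold:

- Below $D$, we have $g=1$.
- For $0\le x\le x_r$, we have $1-g(D+x)\le1-g(D+x_r)=r^{-\alpha+o(1)}\le\mathbb P[\bar A\le D]$.
- For $x>x_r$, Markov's inequality and $\mathbb E|N-k|=O(\log r)$ give $\mathbb P[\bar A>D+x]=O(1/\log r)\le g(1)$.

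Finally, differentiability of $L$ at $D$ and the identity $-\lambda(a-D)=c\log z$ give
$$L(D)-\mathbb E[L(A_1)]=\frac{\beta\log r}r\big(L(D)-L(a)+cz\log z+o(1)\big)\ge(c\alpha'+o(1))\frac{\log r}r.$$
Let $c\uparrow c^*$ and $\alpha'\uparrow\alpha$. Both constructions are i.i.d., so the bounds hold for both meanings of $\Gamma_r$. ∎

### F. Proof of Theorem 4

The constants $A_j=D$ are admissible and achieve $L(D)$.

For any admissible variables, let $m=\mathbb E[\bar A]$ and $S=\operatorname{Var}(\bar A)$. Jensen's inequality for $f(a)+va^2$ gives
$$f(D)\ge\mathbb E[f(\bar A)]\ge f(m)-vS,$$
and hence $m-D\le vS/\sigma$. By independence, $\frac1r\sum_j\mathbb E[(A_j-D)^2]\ge rS$. Then (1) yields
$$\frac1r\sum_j\mathbb E[L(A_j)]\ge L(D)+\left(ur-\frac{\lambda v}\sigma\right)S\ge L(D).$$
Lemma 1 completes the proof. ∎

## VI. Conclusion

We have characterized the asymptotic leakage region of independent curators under a tail probability constraint with $\epsilon\le1/3$. In this range, each curator needs only one distortion level and one withholding probability. Where $L$ is curved, the gain over memoryless mechanisms decays as $1/r$ or $(\log r)/r$ for the two classes of CDF bounds considered, and it vanishes at a finite $r$ for smooth costs with positive slope.

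We do not know whether the description (2) remains valid for $1/3<\epsilon\le1/e$. The constant in Lemma 4 is sharp, so closing this interval requires more than improving that lemma. Beyond $1/e$, the region must also account for mechanisms in which one curator compensates for the others.
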